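# Ambiguous joint chance constraints with moment and conditional unimodality information: a sharp logarithmic safety factor

Claude

*Autonomous unpublished manuscript*

**Abstract** A system of $m$ uncertain linear constraints is commonly protected by keeping each constraint $\kappa$ standard deviations away from violation. If only the mean and covariance are known, a joint risk $\epsilon$ requires $\kappa$ of order $\sqrt{m/\epsilon}$ in the worst case. Assuming $\alpha$-unimodality with $\alpha\ge1$, linear unimodality or a quasi-concave density changes only the constant. We show that the order drops to $(\ln m)/\sqrt\epsilon$ when the uncertainty has a density $f$ on $\mathbb R^T$, $T\ge2$, with $f^{-1/(T-1)}$ convex. For continuous densities, this says that all projections remain unimodal after conditioning on linear constraints. It permits skewness and heavy tails and needs no knowledge of the mode. For $m\ge2$ and $\epsilon\le1/5$, the smallest factor valid in all dimensions is $\frac{2}{3\sqrt\epsilon}\big(\ln m+O(\ln^{2/3}m)\big)$. The ambiguous joint chance constraint then has inner and outer second-order cone approximations whose margins differ by a factor $O(\ln m)$. Under the same shape condition and without moment information, $m$ two-sided constraints of individual risk $\epsilon$ have joint risk at most $5\epsilon$ once they are widened by a factor $O(\ln 2m)$.

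**Keywords** Ambiguity · Joint chance constraints · Unimodality · Gauss inequality · Convex measures · Second-order cone approximation

**Mathematics Subject Classification** 90C15 · 60E15 · 52A40

## 1 Introduction

The safety of an engineered system usually depends on many constraints that share one source of uncertainty. In a power network, for instance, every line limit is exposed to the same forecast errors. We write such a system as

$$a_i(x)^\top\xi\le b_i(x),\qquad i=1,\dots,m,\tag{1}$$

where $x$ is a decision vector, $a_i$ and $b_i$ are affine in $x$, and $\xi$ is a random vector in $\mathbb R^T$. If the distribution of $\xi$ is only known to lie in a set $\mathcal D$, the natural requirement is the ambiguous joint chance constraint (AJC)

$$\inf_{\mathbb P\in\mathcal D}\mathbb P\{a_i(x)^\top\xi\le b_i(x),\ i=1,\dots,m\}\ge1-\epsilon.\tag{2}$$

Given the mean $\mu$ and the covariance matrix $\Gamma\succ0$, one usually replaces (2) by the second-order cone (SOC) constraints

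$$a_i(x)^\top\mu+\kappa\,\|\Gamma^{1/2}a_i(x)\|\le b_i(x),\qquad i=1,\dots,m.\tag{3}$$

The *safety factor* $\kappa$ measures the cost of robustness. Cantelli's inequality and the union bound give $\kappa=\sqrt{m/\epsilon-1}$, which is prohibitive for large systems.

Shape information is meant to reduce this cost without assuming light tails. Li, Jiang and Mathieu [13] determined exactly what $\alpha$-unimodality and linear unimodality achieve for one constraint that holds at the mode. We ask whether shape information can change the growth of $\kappa$ in $m$. Linear unimodality cannot, but a conditional form of it reduces $\sqrt m$ to $\ln m$.

### 1.1 Ambiguity set with conditional unimodality information

Linear unimodality concerns one linear form at a time. In a joint constraint, it is natural to ask that a linear form also be unimodal when other linear constraints are known to hold or to fail.

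**Definition 1** (*Conditional linear unimodality*) A distribution on $\mathbb R^T$ is conditionally linear unimodal if, for every polyhedron $Q$ of positive probability and every $a\ne0$, the law of $a^\top\xi$ given $\xi\in Q$ is unimodal. The mode may depend on $a$ and $Q$.

We work with an analytic form of this property, which belongs to Borell's scale of generalized concavity [6].

**Definition 2** For $1\le\alpha<T$, let $\mathcal C_T(\alpha)$ be the set of distributions on $\mathbb R^T$ with a density $f=V^{-(T-\alpha)}$, where $V:\mathbb R^T\to[0,\infty]$ is convex.

**Proposition 1** *Let $T\ge2$, and let the density of $\mathbb P$ be positive and continuous on an open convex set and zero outside it. Then $\mathbb P$ is conditionally linear unimodal if and only if $\mathbb P\in\mathcal C_T(1)$.*

This follows from the arguments of [6,7]; see Appendix A. It serves only to interpret the hypothesis, and we claim no novelty for it.

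The classes $\mathcal C_T(\alpha)$ increase with $\alpha$ and are invariant under invertible affine maps. The class $\mathcal C_T(1)$ contains all log-concave densities and all full-dimensional convex measures of Borell, including multivariate Student distributions with any number of degrees of freedom. It is closed under truncation to convex sets. It is not closed under mixing, and it does not contain every product of unimodal densities. Our ambiguity set is

$$\mathcal D(\mu,\Gamma,\alpha):=\{\mathbb P\in\mathcal C_T(\alpha):\ \mathbb E[\xi]=\mu,\ \operatorname{Cov}(\xi)=\Gamma\}.\tag{4}$$

Let $\kappa^*(m,\epsilon)$ be the infimum of those $\kappa\ge0$ for which (3) implies (2) with $\mathcal D=\mathcal D(\mu,\Gamma,1)$, for all $T\ge2$, all $(\mu,\Gamma)$ and all systems (1).

### 1.2 Relations to earlier work

For $m=1$, exact SOC representations are known under moment information [9] and under moment and unimodality information [13]. With an unknown mode and $\epsilon\le1/6$, the factor is $\sqrt{4/(9\epsilon)-1}$ [16], a one-sided form of the Vysochanskii–Petunin inequality [19]. Sharp Gauss bounds for polyhedra and balls under $\alpha$-unimodality or star-unimodality appear in [18] and [3]. Joint constraints under moment information are studied in [12,20], and the Bonferroni approximation is discussed in [17]. Proposition 2 below shows that no method can improve the worst-case order $\sqrt{m/\epsilon}$ for mean–covariance sets, with or without the usual forms of unimodality.

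Log-concavity has also been used as shape information [14]. It gives a logarithmic factor directly from the union bound, because it forces exponential tails. Convex measures may have polynomial tails [4], and the union bound then gives a power of $m$. The closest results we know in that setting are those of Adamczak et al. [1] and Fradelizi, Guédon and Pajor [10], who bound the Euclidean norm of $(-1/r)$-concave vectors. Those results assume a tail index $r$, and the weak–strong moment comparison in [1] deteriorates as $r$ approaches the order of the moment. We assume no tail index and treat maxima of arbitrary linear forms.

The union bound cannot give our result. Even within $\mathcal D(\mu,\Gamma,1)$, one constraint at risk $\epsilon/m$ requires the factor $\sqrt{4m/(9\epsilon)-1}$ (Proposition 4). What we prove is that large violations of different constraints must tend to occur together. This is familiar for Student vectors, where one scalar multiplies a Gaussian vector. We show that in every member of $\mathcal C_T(\alpha)$, the level of the density plays the role of that scalar.

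The contributions are the following.

1. On $\mathcal D(\mu,\Gamma,\alpha)$, the factor $3(\ln m+7\alpha)/\sqrt\epsilon$ is safe for every $m$ and $\epsilon$ (Theorem 1).
2. For $\alpha=1$, $m\ge2$ and $\epsilon\le1/5$, we have $\kappa^*(m,\epsilon)=\frac2{3\sqrt\epsilon}(\ln m+O(\ln^{2/3}m))$, uniformly in $\epsilon$ (Theorem 2). To first order, this is Gauss's univariate factor multiplied by $\ln m$.
3. On $\mathcal C_T(1)$, a version for two-sided constraints holds without moments (Theorem 3). For $\alpha=1$ and $\epsilon\le1/5$, we also identify, up to absolute constants, the margin required by each particular system (Theorem 4).

The constants in the error term and in Theorems 3 and 4 are large, and we have not optimized them.

Section 2 proves the logarithmic bound, Sect. 3 finds the sharp constant, and Sect. 4 contains the two extensions. Section 5 lists open questions. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Affine functions of $\xi$ are taken to be nonconstant, since a row with $a_i(x)=0$ is deterministic.

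## 2 A logarithmic safety factor

We first record why a stronger assumption than the usual ones is needed. For $\delta\in(0,1/3)$, let $S_\delta$ be zero with probability $1-3\delta$ and uniform on $[0,\delta^{-1/2}]$ otherwise. This is the extremal variable in Gauss's inequality:

$$\mathbb E[S_\delta^2]=1,\qquad \mathbb P\Big\{S_\delta>\frac{2}{3\sqrt\delta}\Big\}=\delta.\tag{5}$$

**Proposition 2** *Let $m$ be even, $\epsilon<1/3$ and $\kappa<\frac23\sqrt{m/(2\epsilon)}$. There are systems for which (3) holds but (1) is violated with probability greater than $\epsilon$, under*

*(i) a distribution that is 1-unimodal about its mean, and*

*(ii) a distribution with a centrally symmetric quasi-concave density.*

Both distributions are linear unimodal about their mean, and the first is $\alpha$-unimodal for every $\alpha\ge1$ [8]. The constructions are in Appendix B.

Now fix $\mathbb P\in\mathcal C_T(\alpha)$ and put $\Omega_s=\{V\le s\}$. This convex set has volume $|\Omega_s|\le s^{T-\alpha}$. Introduce a *level* $S$ by giving $(\xi,S)$ the density

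$$(T-\alpha)\,s^{-(T-\alpha)-1}\,\mathbb 1[V(z)\le s],\qquad (z,s)\in\mathbb R^T\times(0,\infty).$$

Integration in $s$ returns $f$. The density of $S$ is

$$\pi(s)=s^{\alpha-1}h(s),\qquad\text{where } h(s):=(T-\alpha)\,|\Omega_s/s|.$$

Call $s$ *active* if $h(s)>0$. For such $s$, the conditional law $\mathbb P_s$ of $\xi$ given $S=s$ is uniform on $\Omega_s$, and we write $\mathbb E_s$ for its expectation. Put $w(s)=\mathbb P\{S>s\}$, so that $w(S)$ is uniform on $(0,1)$.

**Lemma 1** *Let $X$ be an affine function of $\xi$, and let $g(y,s)=h(s)\,\mathbb P_s\{X\ge y\}$, with $g=0$ at inactive levels. For $s,v>0$ and $\theta\in(0,1)$, put $u=\theta s+(1-\theta)v$ and $\lambda=\theta s/u$. Then*

$$g(\theta y+(1-\theta)y',u)\ \ge\ g(y,s)^\lambda\,g(y',v)^{1-\lambda}\qquad\forall y,y'\in\mathbb R.\tag{6}$$

*Moreover, $t\mapsto h(1/t)$ is log-concave. In particular, $h$ is quasi-concave, and for each $s$ it is nonincreasing on $[s,\infty)$ or nondecreasing on $(0,s]$.*

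*Proof* Let $B=\Omega_s\cap\{X\ge y\}$ and $B'=\Omega_v\cap\{X\ge y'\}$. We may assume that both are nonempty. By convexity of $V$,

$$\frac1u\big(\Omega_u\cap\{X\ge\theta y+(1-\theta)y'\}\big)\ \supseteq\ \frac{\theta B+(1-\theta)B'}{u}=\lambda\frac Bs+(1-\lambda)\frac{B'}v.$$

The Brunn–Minkowski inequality $|\lambda E+(1-\lambda)F|\ge|E|^\lambda|F|^{1-\lambda}$ gives (6). Omitting the half-spaces gives $h(u)\ge h(s)^\lambda h(v)^{1-\lambda}$. Since $1/u=\lambda/s+(1-\lambda)/v$ and every $\lambda\in(0,1)$ occurs, $h(1/t)$ is log-concave. □

Dividing $S$ by a constant $s$ replaces $h(\cdot)$ by $s^\alpha h(s\,\cdot)$. This preserves the formula for $\pi$ and all conclusions of Lemma 1. Hence, when we study one active level, we may assume that it equals 1.

Under $\mathbb P_s$, every affine function has a log-concave density. We use three facts about a real random variable $Y$ with such a density and with $r^2=\mathbb E[Y^2]$ [15, Sect. 5].

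- **(F1)** $\mathbb P\{Y\ge y\}\le e^{1-y/r}$ for all $y$.
- **(F2)** $\mathbb P\{Y\ge\mathbb E[Y]\}\ge1/e$, and hence $\mathbb P\{Y\ge-r\}\ge1/e$.
- **(F3)** The density of $Y$ is at most $1/\sqrt{\operatorname{Var}(Y)}$.

A bound on $\mathbb E[X^2]$ controls $\mathbb E_s[X^2]$ only on average over $s$, and the exceptional levels could depend on $X$. The next lemma rules this out. It shows that a long tail at one level forces large second moments on a set of other levels, with weights that do not depend on $X$.

**Lemma 2** *Suppose that level 1 is active, and fix $\theta\in(0,1)$ and $K\ge1$. For $v>0$, put $u=\theta+(1-\theta)v$ and*

$$\rho(u)=\min\{u,v\}^{\alpha-1}\min\{h(u),h(v),Kh(1)\},$$

*with $\rho=0$ on $(0,\theta]$. Let $X$ be affine and $r(s)=(\mathbb E_s[X^2])^{1/2}$.*

*(a) If $\mathbb P_1\{X\ge y\}=e^{-L}>0$ and $\rho(u)>0$, then*

$$y\ \le\ r(u)\left[\frac{L+\ln K}{u}+\frac2\theta\sqrt{\frac{\pi(u)}{\rho(u)}}\right]+\frac{r(v)}\theta.\tag{7}$$

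*(b) If $\mathbb E[X^2]\le1$, $R>0$ and $J:=\int_0^\infty\min\{u,R\}^2\rho(u)\,du$, then*

$$\mathbb P_1\{X\ge y\}\le K\exp\big(3R/\theta-y\sqrt J\big)\qquad\forall y\ge0.\tag{8}$$

*Proof* (a) Let $\eta=\min\{h(u),h(v),Kh(1)\}$ and $y_0=\theta y-(1-\theta)r(v)$. Apply (6) with $s=1$, $y'=-r(v)$ and $\lambda=\theta/u$. By (F1) at level $u$ and (F2) at level $v$,

$$h(u)\,e^{1-y_0/r(u)}\ \ge\ \big(h(1)e^{-L}\big)^\lambda\big(h(v)/e\big)^{1-\lambda}\ \ge\ \eta\,K^{-\lambda}e^{-\lambda L-1}.$$

Therefore

$$y_0\le r(u)\big[\lambda(L+\ln K)+2+\ln(h(u)/\eta)\big].$$

Now use $h(u)/\eta\le\pi(u)/\rho(u)$ and $2+\ln z\le2\sqrt z$, and divide by $\theta$.

(b) We may assume that the probability is positive, say $e^{-L}$. Multiply (7) by $\min\{u,R\}\sqrt{\rho(u)}$. Since $\rho(u)\le\min\{\pi(u),\pi(v)\}$,

$$y\min\{u,R\}\sqrt{\rho(u)}\ \le\ \Big(L+\ln K+\frac{2R}\theta\Big)r(u)\sqrt{\pi(u)}+\frac R\theta\,r(v)\sqrt{\pi(v)}.$$

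Take norms in $L^2(du)$ over $\{\rho>0\}$. We have $\int r^2\pi=\mathbb E[X^2]\le1$ and $du=(1-\theta)\,dv$. Hence $y\sqrt J\le L+\ln K+3R/\theta$, which is (8). □

Given the level, all affine functions therefore have exponential tails on a common scale.

**Proposition 3** *Let $\mathbb P\in\mathcal C_T(\alpha)$, let $s$ be active and let $w=w(s)$. Every affine $X$ with $\mathbb E[X^2]\le1$ satisfies*

$$\mathbb P_s\{X\ge y\}\le\exp\Big(6\alpha-y\sqrt{\min\{w/2,\ (1-w)/6\}}\Big)\qquad\forall y\ge0.\tag{9}$$

*Proof* Rescale so that $s=1$, and use (8) with $K=R=1$ and $\theta=1/(2\alpha)$. The point $u$ lies between $v$ and 1. Thus $h(u)\ge\min\{h(v),h(1)\}$ and $\min\{u,1\}\ge\min\{v,1\}$. Also $\min\{u,v\}\ge(1-\theta)v$. It follows that

$$J\ \ge\ (1-\theta)^\alpha\int_0^\infty\min\{v,1\}^2\,v^{\alpha-1}\min\{h(v),h(1)\}\,dv,$$

and $(1-\theta)^\alpha\ge1/2$ by Bernoulli's inequality.

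If $h$ is nonincreasing on $[1,\infty)$, the integral is at least $\int_1^\infty\pi=w$. Otherwise $h$, and hence $\pi$, is nondecreasing on $(0,1]$. The integral is then at least $\int_0^1v^2\pi(v)\,dv$, which is at least $(1-w)/3$ by Chebyshev's integral inequality. □

We can now apply the union bound separately at each level.

**Theorem 1** *Let $1\le\alpha<T$ and $\mathbb P\in\mathcal C_T(\alpha)$. If $X_1,\dots,X_m$ are affine functions of $\xi$ with $\mathbb E[X_i^2]\le1$, then*

$$\mathbb P\Big\{\max_{i\le m}X_i\ge\kappa\Big\}\le\frac{9(\ln m+7\alpha)^2}{\kappa^2}\qquad\forall\kappa>0.\tag{10}$$

*Consequently, the SOC constraints (3) with $\kappa=3(\ln m+7\alpha)/\sqrt\epsilon$ imply AJC (2) for $\mathcal D=\mathcal D(\mu,\Gamma,\alpha)$.*

*Proof* For $A\ge0$ and $\beta>0$, direct integration gives

$$\int_0^\infty\min\big\{1,e^{A-\kappa\sqrt{\beta w}}\big\}\,dw=\frac{(A+1)^2+1}{\beta\kappa^2}.\tag{11}$$

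Let $A=\ln m+6\alpha$. By (9), the union bound under $\mathbb P_s$, and the uniformity of $w(S)$, the left-hand side of (10) is at most

$$\int_0^1\min\Big\{1,\ e^{A-\kappa\sqrt{\min\{w/2,(1-w)/6\}}}\Big\}\,dw\ \le\ (2+6)\,\frac{(A+1)^2+1}{\kappa^2}.$$

Since $7\le A+1\le\ln m+7\alpha$, this proves (10). For the last claim, take $X_i=a_i(x)^\top(\xi-\mu)/\|\Gamma^{1/2}a_i(x)\|$. □

*Remark 1* Integrating the quantile bound in Theorem 1 shows that the conditional Value-at-Risk of $\max_iX_i$ at confidence $1-\epsilon$ is at most $6(\ln m+7\alpha)/\sqrt\epsilon$.

## 3 The optimal safety factor

In this section $\alpha=1$, so that $\pi=h$. The sharp constant requires a better lower bound on $J$. The next lemma is a form of the Vysochanskii–Petunin inequality in which both the variable and its density are truncated.

**Lemma 3** *In Lemma 2, take $\alpha=1$, $R=3/2$, $K\ge22$ and $\theta<1/(7K)$, and let $w=w(1)$. Then*

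$$J\ \ge\ (1-7K\theta)\,\Psi(w),\qquad\text{where }\Psi(w):=\min\Big\{\frac94w,\ \frac9{19},\ (K-1)(1-w)\Big\}.$$

*Proof* Write $p=\pi(1)$, $\phi(u)=\min\{u,3/2\}$ and $\tilde J=\int_0^\infty\phi^2\min\{\pi,Kp\}$.

First, we show that $J\ge(1-7K\theta)\tilde J$. For $0<z<Kp$, let $I_z$ be the interval $\{\pi>z\}$, and let $I_z'$ be the convex hull of $I_z\cup\{1\}$. Then

$$\{\rho>z\}=I_z\cap\big(\theta+(1-\theta)I_z\big).$$

The contraction toward 1 moves each endpoint of $I_z$ by $\theta$ times its distance from 1. Hence $|I_z\setminus\{\rho>z\}|\le\theta|I_z'|$. The length $|I'_z|$ is nonincreasing in $z$. For $z<p$ we have $1\in I_z=I_z'$, and therefore $|I_z|\le3\int_{I_z}\phi^2$. Integration over $z$ gives

$$\tilde J-J\ \le\ \frac94\theta\int_0^{Kp}|I'_z|\,dz\ \le\ \frac94K\theta\int_0^p|I_z|\,dz\ \le\ \frac{27}4K\theta\tilde J.$$

Second, we show that $\tilde J\ge\Psi(w)$. Put

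$$G=\int_0^1u^2\min\{\pi(u),Kp\}\,du,\qquad D=\int_1^{3/2}\Big(\frac94-u^2\Big)\pi(u)\,du.$$

Since $\int_1^{3/2}(9/4-u^2)\,du=1/3$, we have the implication

$$\pi\le p\text{ on }[1,\infty)\quad\Longrightarrow\quad\tilde J=\frac94w+G-D\ \text{ and }\ D\le\frac p3.\tag{12}$$

Let $H(t)=\pi(1/t)$, which is log-concave with $H(1)=p$. There are three cases.

*Case 1: $H(t^*)>Kp$ for some $t^*<1$.* Let $\gamma=(\ln K)/(1-t^*)$. By log-concavity, $H(t)\ge pe^{\gamma(1-t)}$ on $[t^*,1]$, and the reverse inequality holds on $[1,\infty)$. Thus $1-w=\int_1^\infty t^{-2}H(t)\,dt\le p/\gamma$, while

$$\tilde J\ge\int_{t^*}^1pe^{\gamma(1-t)}\,dt=\frac{(K-1)p}\gamma\ge(K-1)(1-w).$$

*Case 2: $H(t^*)>Kp$ for some $t^*>1$.* Let $\gamma=(\ln K)/(t^*-1)$. Now $H(t)\ge pe^{\gamma(t-1)}$ on $[1,t^*]$, and the reverse inequality holds on $(0,1]$. So (12) applies, and it suffices to prove $G\ge D$. We have

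$$D=\int_{2/3}^1\Big(\frac94-t^{-2}\Big)t^{-2}H(t)\,dt\le\frac{81p}{64\gamma},\qquad G\ge p\int_1^{t^*}t^{-4}e^{\gamma(t-1)}\,dt.$$

If $t^*\le2$, then $G\ge(K-1)p/(16\gamma)\ge84p/(64\gamma)\ge D$. If $t^*>2$, then $e^{\gamma(t-1)}\ge\sqrt K>4$ on $[3t^*/4,t^*]$, and

$$\frac Gp\ \ge\ \int_1^{t^*}t^{-4}\,dt+3\int_{3t^*/4}^{t^*}t^{-4}\,dt=\frac13+\frac{28}{27}(t^*)^{-3}\ \ge\ \frac Dp.$$

*Case 3: $\pi\le Kp$ everywhere.* Let $q=\min\{p,1-w\}$. The set $\{u\in(0,1]:\pi(u)\ge q\}$ is an interval containing 1. If $u_0$ is its left endpoint, then $(u^2-u_0^2)(\pi(u)-q)\ge0$ on $(0,1)$. Integration gives

$$G-\frac q3\ge u_0^2(1-w-q)\ge0.$$

If $p<1-w$, then $\pi$ exceeds $p$ somewhere in $(0,1)$, so $\pi\le p$ on $[1,\infty)$. In this case (12) yields $\tilde J\ge9w/4$. If $p\ge1-w$, then

$$\tilde J\ge w+G\ge\frac{1+2w}3\ge\min\Big\{\frac94w,\frac9{19}\Big\}.\qquad\square$$

For the lower bounds we need members of $\mathcal C_T(1)$ that imitate Gauss's extremal variable.

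**Lemma 4** *Let $\delta\in(0,1/3)$. There are uniformly bounded positive random variables $S^{(k)}$ with $\mathbb E[(S^{(k)})^2]=1$ that converge in law to $S_\delta$ and have the following property. If $Z$ is independent of $S^{(k)}$ and has a log-concave density on $\mathbb R^T$, $T\ge2$, then the law of $S^{(k)}Z$ lies in $\mathcal C_T(1)$.*

*Proof* We use Ball's theorem [2], for which evenness is not needed [5]. It states that if $F$ is log-concave and integrable, with positive integral and $F(0)>0$, then for $q\ge1$ the function

$$\zeta\mapsto\Big(\int_0^\infty t^{q-1}F(t\zeta)\,dt\Big)^{-1/q}$$

is convex. On a hyperplane that avoids the origin, the conclusion also holds when $F(0)=0$, with the value $+\infty$ allowed. To see this, take $F$ upper semicontinuous and apply the theorem to $F_j(\zeta)=\sup_{\zeta'}F(\zeta')e^{-j\|\zeta-\zeta'\|}$. These functions are positive and log-concave, decay exponentially, and decrease to $F$. Convexity passes to the limit.

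Now let

$$H_k(t)=3\delta^{3/2}e^{t/k}\,\mathbb 1[\sqrt\delta\le t\le t_k],$$

where $t_k$ is chosen so that $\int t^{-2}H_k(t)\,dt=1$. Let $\hat S^{(k)}$ have density $H_k(1/s)$. Because $3\delta<1$, we have $t_k\to\infty$. The density of $\hat S^{(k)}$ then tends to $3\delta^{3/2}$ locally uniformly on $(0,\delta^{-1/2}]$, so $\hat S^{(k)}\to S_\delta$ in law.

If $Z$ has the upper semicontinuous log-concave density $f_Z$, then $\hat S^{(k)}Z$ has density

$$f(z)=\int_0^\infty t^{T-2}f_Z(tz)H_k(t)\,dt.$$

Ball's theorem with $F(y,t)=f_Z(y)H_k(t)$, $\zeta=(z,1)$ and $q=T-1$ shows that $f^{-1/(T-1)}$ is convex. Finally, divide $\hat S^{(k)}$ by its $L^2$ norm, which tends to 1. □

**Theorem 2** *There is an absolute constant $C$ such that, for all $m\ge2$ and $0<\epsilon\le1/5$,*

$$\left|\kappa^*(m,\epsilon)-\frac{2\ln m}{3\sqrt\epsilon}\right|\ \le\ \frac{C(\ln m)^{2/3}}{\sqrt\epsilon}.\tag{13}$$

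*Proof* Let $\ell=\ln m$. For $\ell\le21^3$, (13) follows from Theorem 1 and $\kappa^*\ge0$ by enlarging $C$. Assume therefore that $\ell>21^3$.

First, we prove the upper bound. Let $\mathbb P\in\mathcal C_T(1)$ and $X_1,\dots,X_m$ be as in Theorem 1. Take $K=1+\ell^{1/3}$ and $\theta=\ell^{-2/3}$, so that $K\ge22$ and $7K\theta<1/2$. Put

$$A=\ell+\ln K+\frac9{2\theta},\qquad\kappa'=\kappa\sqrt{1-7K\theta}.$$

By (8) and Lemma 3, every active level $s$ satisfies

$$\mathbb P_s\Big\{\max_iX_i\ge\kappa\Big\}\le\min\Big\{1,\ e^{A-\kappa'\sqrt{\Psi(w(s))}}\Big\}.$$

We integrate over $w$ and treat the three terms of $\Psi$ separately. By (11),

$$\mathbb P\Big\{\max_iX_i\ge\kappa\Big\}\le\Big(\frac49+\ell^{-1/3}\Big)\frac{(A+2)^2}{\kappa'^2}+\exp\Big(A-\frac{3\kappa'}{\sqrt{19}}\Big).\tag{14}$$

Define $B>0$ by $B^2=(\frac49+\ell^{-1/3})(A+2)^2+3600$, and choose $\kappa$ so that $\kappa'=B/\sqrt\epsilon$. Since $\epsilon\le1/5$, we have $A\le3\kappa'/\sqrt{20}$. As $3/\sqrt{19}-3/\sqrt{20}>1/60$, the last term of (14) is at most $e^{-\kappa'/60}\le3600/\kappa'^2$. Hence the right-hand side of (14) is at most $B^2/\kappa'^2=\epsilon$. Since $A=\ell+O(\ell^{2/3})$ and $K\theta=O(\ell^{-1/3})$,

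$$\kappa^*(m,\epsilon)\le\frac{B}{\sqrt{(1-7K\theta)\epsilon}}=\frac2{3\sqrt\epsilon}\big(\ell+O(\ell^{2/3})\big).$$

Second, we prove the lower bound. Let $T=m$, and let $Z_i+1$ be independent standard exponential variables. Then

$$\mathbb P\Big\{\max_iZ_i\le\ell-\ln\ell-1\Big\}=(1-\ell/m)^m\le1/m.$$

Take $\delta=\epsilon/(1-2/m)<1/3$. By (5), with $S_\delta$ independent of $Z$,

$$\mathbb P\Big\{\max_iS_\delta Z_i>\frac2{3\sqrt\delta}(\ell-\ln\ell-1)\Big\}\ge\delta\Big(1-\frac1m\Big)>\epsilon.$$

The event corresponds to an open set. Its probability therefore still exceeds $\epsilon$ when $S_\delta$ is replaced by $S^{(k)}$ with $k$ large. By Lemma 4, the law of $S^{(k)}Z$ belongs to $\mathcal D(0,I,1)$. Taking $a_i=e_i$ and $b_i=\kappa$ in (1), we conclude that

$$\kappa^*(m,\epsilon)\ge\frac2{3\sqrt\epsilon}\sqrt{1-2/m}\,(\ell-\ln\ell-1).\qquad\square$$

### 3.1 Approximations of the ambiguous joint chance constraint

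Theorem 2 gives a conservative approximation of (2). There is a relaxed approximation of the same form. Let $\mathcal X(\kappa)$ be the set of $x$ satisfying (3), and let $\mathcal X$ be the set of $x$ satisfying (2) for $\mathcal D(\mu,\Gamma,1)$.

**Proposition 4** *For $T\ge2$, $m\ge1$ and $\epsilon\le1/5$,*

$$\mathcal X\big(\kappa^*(m,\epsilon)\big)\ \subseteq\ \mathcal X\ \subseteq\ \mathcal X\Big(\sqrt{4/(9\epsilon)-1}\Big).$$

*The ratio of the two factors is at most $C\ln(2m)$.*

*Proof* The infimum defining $\kappa^*$ is attained, because distribution functions are right-continuous. This gives the first inclusion. The bound on the ratio follows from Theorem 1.

For the second inclusion, fix $x\in\mathcal X$, a row with $a=a_i(x)\ne0$, and $\delta\in(\epsilon,1/3)$. The variable $S_\delta$ has mean $\frac32\sqrt\delta$ and variance $1-\frac94\delta$. By (5), its standardized version exceeds $\sqrt{4/(9\delta)-1}$ with probability $\delta$.

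Let $Z^{(k)}$ be Gaussian with mean $e_1$ and covariance $I/k$, independent of $S^{(k)}$. The first coordinate of $S^{(k)}Z^{(k)}$ converges to $S_\delta$ in law, together with its first two moments. Standardize this vector, rotate it, and apply $z\mapsto\mu+\Gamma^{1/2}z$. With a suitable rotation, we obtain a member of $\mathcal D(\mu,\Gamma,1)$ for which $a^\top(\xi-\mu)/\|\Gamma^{1/2}a\|$ is the standardized first coordinate. Since $\delta>\epsilon$, letting $k\to\infty$ in (2) gives

$$b_i(x)\ge a^\top\mu+\sqrt{4/(9\delta)-1}\,\|\Gamma^{1/2}a\|.$$

Now let $\delta\downarrow\epsilon$. □

*Remark 2* Both approximations consist of $m$ SOC constraints. They allow decision-dependent coefficients and integer variables. Proposition 4, applied to one row at risk $\epsilon/m$, shows that the Bonferroni approximation needs a factor of at least $\sqrt{4m/(9\epsilon)-1}$. The explicit factor of Theorem 1 with $\alpha=1$ is smaller than this from about $m=5000$ onward.

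## 4 Extensions

### 4.1 Ambiguity sets without moment information

Inequality (7) does not require a finite variance. It allows us to pass from individual to joint constraints for any ambiguity set contained in $\mathcal C_T(1)$, whatever other information defines that set.

**Theorem 3** *Let $T\ge2$ and $\mathbb P\in\mathcal C_T(1)$. If $X_1,\dots,X_m$ are affine functions of $\xi$ with $\mathbb P\{|X_i|>1\}\le\epsilon$ for every $i$, where $\epsilon>0$, then*

$$\mathbb P\Big\{\max_{i\le m}|X_i|>C\ln(2m)\Big\}\le5\epsilon$$

*for an absolute constant $C$.*

Independent Laplace coordinates with $\epsilon=1/10$ show that the order $\ln m$ cannot be reduced.

*Proof* Fix $X=X_i$ and define $r$ as in Lemma 2.

First, if $r(s)>100$, then $\mathbb P_s\{|X|\le1\}\le1/11$. When the conditional standard deviation is at least 22, this follows from (F3). Otherwise the conditional mean exceeds 97 in absolute value, and Chebyshev's inequality applies. Hence

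$$\mathbb P\{r(S)>100\}\le1.1\,\epsilon.\tag{15}$$

Second, call an active level $s$ *central* if $2.3\epsilon\le w(s)\le1-2.3\epsilon$. This notion does not depend on $i$. Fix a central level, rescale it to 1, and take $\theta=1/50$ and $K=1$ in Lemma 2.

By Lemma 1, $\pi$ is nonincreasing in the direction away from 1 on one of the intervals $(0,1]$ and $[1,\infty)$. Call this interval $I$, and put $W=\int_I\pi\ge2.3\epsilon$. For $v\in I$ we have $u\in I$ and $\rho(u)=\pi(v)\le\pi(u)$. With respect to the measure $\pi(v)\,dv$ on $I$, (15) and $du=0.98\,dv$ give the following bounds:

- the set where $r(v)>100$ has measure at most $1.1\epsilon$;
- the set where $r(u)>100$ has measure at most $1.1\epsilon/0.98$;
- the set where $\pi(u)>100\pi(v)$ has measure at most $W/98$.

These numbers sum to less than $W$, so some active $v\in I$ avoids all three sets. For this $v$, (7) and $u\ge\theta$ give $y\le5000(L+21)$. The same holds for $-X$. Thus there is an absolute constant $c_0$ such that $\mathbb P_s\{|X|\ge c_0\}\le1/4$ at every central level.

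Third, at a central level the function $\bar F(y)=\mathbb P_s\{X>y\}$ is log-concave and satisfies $\bar F(c_0)\le\bar F(-c_0)/3$. Hence $\bar F(y+2c_0)\le\bar F(y)/3$ for every $y\ge-c_0$. Applying this to $X$ and $-X$, we obtain

$$\mathbb P_s\{|X|>1+2c_0k\}\le3^{-k}\,\mathbb P_s\{|X|>1\},\qquad k=1,2,\dots$$

Integrate over the central levels and sum over $i$. The other levels have total probability at most $4.6\epsilon$, so

$$\mathbb P\Big\{\max_i|X_i|>1+2c_0k\Big\}\le4.6\epsilon+m3^{-k}\epsilon.$$

Take $k=\lceil\log_3(2.5m)\rceil$. □

### 4.2 The margin required by a given system

A particular system may need much less than the factor $\kappa^*$, for example when its rows are nearly parallel. Suppose that all slacks $b_i(x)-a_i(x)^\top\mu$ are positive. Then (1) reads $\varphi(\xi-\mu)\le1$, where

$$\varphi(z)=\max_i\frac{[a_i(x)^\top z]_+}{b_i(x)-a_i(x)^\top\mu}.$$

More generally, let $\varphi:\mathbb R^T\to[0,\infty)$ be convex, positively homogeneous and not identically zero. Define

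$$Q_\epsilon(\varphi)=\inf\big\{\kappa:\ \mathbb P\{\varphi(\xi-\mu)>\kappa\}\le\epsilon\ \ \forall\,\mathbb P\in\mathcal D(\mu,\Gamma,1)\big\},$$

$$M(\varphi)=\sup\big\{\mathbb E[\varphi(Z)]:\ Z\text{ log-concave},\ \mathbb E[Z]=0,\ \operatorname{Cov}(Z)=\Gamma\big\}.$$

AJC (2) is the statement $Q_\epsilon(\varphi)\le1$. The next theorem separates the two sources of conservatism. The geometry of the system costs what it costs under log-concavity, and heavy tails add only the univariate factor $\epsilon^{-1/2}$.

**Theorem 4** *For $T\ge2$, $0<\epsilon\le1/5$ and every $\varphi$ as above,*

$$c\,\frac{M(\varphi)}{\sqrt\epsilon}\ \le\ Q_\epsilon(\varphi)\ \le\ C\,\frac{M(\varphi)}{\sqrt\epsilon}.$$

*Proof* Write $M=M(\varphi)$, and let $\psi(z)=\max\{\varphi(z),\varphi(-z)\}$, which is a seminorm. We use Borell's lemma in the form given in [11]. If $Y$ is log-concave and $\nu$ is the median of $\psi(Y)$, then

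$$\mathbb P\{\psi(Y)>t\nu\}\le2^{-(t+1)/2}\qquad\forall t\ge1.\tag{16}$$

In particular, $c\,\mathbb E[\psi(Y)]\le\nu\le2\,\mathbb E[\psi(Y)]$.

First, let $Y$ be log-concave with $\mathbb E[YY^\top]\preceq\Gamma$, and put $\bar y=\mathbb E[Y]$. Adding an independent centered Gaussian vector to $Y-\bar y$ raises its covariance to $\Gamma$ and preserves log-concavity. Jensen's inequality then gives $\mathbb E[\varphi(Y-\bar y)]\le M$. The same argument applies to $N\bar y$, where $N$ is standard normal, and gives $\varphi(\bar y)\le\sqrt{2\pi}M$. Hence $\mathbb E[\varphi(Y)]\le4M$. Applying this also to $-Y$, we get $\mathbb E[\psi(Y)]\le8M$.

Second, apply (9) to every standardized linear form and its negative, and integrate the tails. This gives

$$\mathbb E_s\big[(\xi-\mu)(\xi-\mu)^\top\big]\preceq\frac{C}{\bar w}\,\Gamma,\qquad\text{where }\bar w=\min\{w(s),1-w(s)\}.$$

Since $\mathbb P_s$ is log-concave, the first step and (16) yield

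$$\mathbb P_s\{\varphi(\xi-\mu)>\kappa\}\le Ce^{-c\kappa\sqrt{\bar w}/M}.$$

Integration over $w\in(0,1)$ bounds the unconditional probability by $CM^2/\kappa^2$. This proves the upper bound.

Third, choose an admissible $Z_1$ with $\mathbb E[\varphi(Z_1)]\ge M/2$, let $Z_2$ be an independent copy, and put $Z=(Z_1-Z_2)/\sqrt2$. This vector is symmetric and log-concave with covariance $\Gamma$. By Jensen's inequality, $\mathbb E[\psi(Z)]\ge M/(2\sqrt2)$. The median $\nu$ of $\psi(Z)$ is therefore at least $cM$, and symmetry gives $\mathbb P\{\varphi(Z)\ge\nu\}\ge1/4$.

The law of $\mu+Z$ lies in $\mathcal D(\mu,\Gamma,1)$, so $Q_\epsilon(\varphi)\ge\nu$ for all $\epsilon\le1/5$. This settles the range $1/20\le\epsilon\le1/5$. For smaller $\epsilon$, take $\delta=5\epsilon$. By (5),

$$\mathbb P\Big\{\varphi(S_\delta Z)>\frac{2\nu}{3\sqrt{5\epsilon}}\Big\}\ge\frac{5\epsilon}4>\epsilon.$$

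By Lemma 4, this probability still exceeds $\epsilon$ for $S^{(k)}Z$ with $k$ large, and the law of $\mu+S^{(k)}Z$ lies in $\mathcal D(\mu,\Gamma,1)$. Hence $Q_\epsilon(\varphi)\ge2\nu/(3\sqrt{5\epsilon})$. □

## 5 Future research

The lower bound in Theorem 2 has an error of order $\ln\ln m$, while the upper bound has an error of order $\ln^{2/3}m$. Closing this gap with small constants would make the result useful for systems of moderate size. We also do not know the optimal dependence on $\alpha$ in Theorem 1, or whether the factor 5 in Theorem 3 can be replaced by 1.

## Appendix A: proof of Proposition 1

*Proof* Put $k=T-1$ and $V=f^{-1/k}$.

Suppose that $V$ is convex. It remains convex when it is set to $+\infty$ outside a polyhedron. The Borell–Brascamp–Lieb inequality with exponent $-1/k$ [6,7] states that nonnegative measurable functions on $\mathbb R^k$ with

$$f_\lambda((1-\lambda)y+\lambda y')\ge\big[(1-\lambda)f_0(y)^{-1/k}+\lambda f_1(y')^{-1/k}\big]^{-k}\qquad\forall y,y'$$

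satisfy $\int f_\lambda\ge\min\{\int f_0,\int f_1\}$. Applied to parallel hyperplane sections, it shows that every conditional projection has a quasi-concave density.

Conversely, take two points at which $f$ is positive. After an affine change of variables, they are $0$ and $e_1$. Let $l(t)=(1-t)V(0)+tV(e_1)$, and condition on the polytope

$$\{z:\ 0\le z_1\le1,\ \ 0\le z_j\le\eta\,l(z_1)\text{ for }j\ge2\}.$$

For small $\eta>0$, the conditional density of $\xi_1$ is continuous on $[0,1]$, and it is quasi-concave by assumption. Up to normalization, it converges to $(l(t)/V(te_1))^k$ as $\eta\downarrow0$. This limit is quasi-concave and equals 1 at both endpoints. Hence $V(te_1)\le l(t)$ on $[0,1]$, and $V$ is convex. □

## Appendix B: proof of Proposition 2

*Proof* Let $d=m/2$, and choose $\delta\in(\epsilon,1/3)$ with $\kappa<\frac23\sqrt{d/\delta}$. We use the $m$ rows $\pm e_1,\dots,\pm e_d$, with equality in (3).

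(i) Let $\xi=\sqrt d\,S_\delta E$, where $E$ is independent of $S_\delta$ and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Its law is a mixture of a point mass at 0 and uniform distributions on segments starting at 0, so it is 1-unimodal about 0 [8, Theorem 3.5]. It has mean 0 and covariance $I$. By (5), $\mathbb P\{\max_j|\xi_j|>\kappa\}\ge\delta>\epsilon$.

(ii) Let $T>d$ and $\eta_j=2^j\eta$, where $0<\eta\le2^{-d}$. Let $B_0=\{z\in\mathbb R^T:\|z\|_1\le\eta\}$ and, for $j=1,\dots,d$,

$$B_j=\Big\{z\in\mathbb R^T:\ |z_j|\le1,\ \ \frac12\max_{i<j}|z_i|+\frac1{\eta_j}\sum_{i>j}|z_i|\le1\Big\},$$

with an empty maximum read as zero. Since $\eta_j=2\eta_{j-1}$, these symmetric convex bodies satisfy $B_0\subseteq B_1\subseteq\dots\subseteq B_d$. Mix their uniform distributions, with weight $1-3\delta$ on $B_0$ and $3\delta/d$ on each of the others. The mixture has a symmetric quasi-concave density.

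Under the uniform distribution on $B_j$, $j\ge1$, the coordinate $z_j$ is uniform on $[-1,1]$, and the later coordinates are at most $\eta_d$ in absolute value. The earlier coordinates have a joint density proportional to $(1-\frac12\max_{i<j}|z_i|)_+^{T-j}$, so they tend to zero as $T\to\infty$.

Let $T\to\infty$ and $\eta\downarrow0$. The first $d$ coordinates of the mixture, multiplied by $\sqrt{d/\delta}$, are uniformly bounded and converge in law to the vector in (i). Their variances tend to 1, so the violation probability eventually exceeds $\epsilon$. □
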